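# Which function of the posterior should set assignment shares in experiments for policy choice?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Adaptive experiments often give each treatment a share proportional to a function $f$ of the posterior probability $p$ that it is best. Thompson sampling uses $f(p)=p$, and exploration sampling uses $f(p)=p(1-p)$. We ask which function comes closest to the Bayes-optimal design of a large last wave. For normal outcomes, the square root of the Gaussian isoperimetric function, $f(p)\propto\exp(-\Phi^{-1}(p)^2/4)$, is exactly minimax. After a balanced pilot, it asymptotically needs at most 0.76 percent more units than the optimal design, whatever the number of treatments and the pilot results. The corresponding loss of exploration sampling is unbounded. We find the sharp constant for every degree of imbalance in the earlier waves, and give a finite-sample guarantee. Averaged over the prior, two-wave exploration sampling is efficient only if the pilot is large relative to the squared logarithm of the main wave; the new rule has no such threshold. With many waves and at least three treatments, the new rule also has a strictly higher exponent of posterior convergence.

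KEYWORDS: EXPERIMENTAL DESIGN, OPTIMAL POLICY, EXPLORATION SAMPLING, GAUSSIAN ISOPERIMETRY

## 1 Introduction

An organization that has piloted several programs must decide how to divide its main experiment among them. It will typically summarize the pilot by one number per program, the posterior probability that this program is the best. Kasy and Sautmann (2019) propose turning these probabilities into assignment shares by applying the function $p(1-p)$ and normalizing. Their "exploration sampling" is a substitute for the Bayes-optimal design, which is hard to compute. This leaves a question: "Is $p(1-p)$ the right function, and how much must any rule of this form lose?"

We answer this question for the design of a large last wave, after an arbitrary history. The design maximizes the expected outcome of the policy chosen at the end. We measure the loss of a rule by the factor by which it must increase the sample size to match the optimal design.

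The minimax rule, which we call "isoperimetric sampling," converts each probability into a $z$-score and assigns shares proportional to $e^{-z^2/4}$. If the posterior precisions of the treatments differ by a factor of at most $\rho$, its worst-case loss is
$$\kappa(\rho)=\cosh^2\left(\tfrac18\log(2\rho)\right).$$
This equals $1.0075$ for $\rho=1$, $1.03$ for $\rho=2$, and $1.15$ for $\rho=10$. It does not depend on the number of treatments, and no other function achieves a smaller value. Exploration sampling, equal assignment, and every power of $p$ have infinite worst-case loss. We also show that the advantage over exploration sampling persists on average over the prior when the pilot is small, and in experiments with many waves.

Powers of the posterior probabilities are familiar from clinical trials (Thall and Wathen, 2007). The one-wave Bayes design problem is not concave in general (Frazier and Powell, 2010). Chick and Inoue (2001) derive square-root allocations from a pairwise approximation to it. The closest work is Che and Namkoong (2023), who identify the limit of the exact solution as the budget grows. Their "density Thompson sampling" uses derivatives of the posterior probabilities. That limit is our benchmark. We add finite-sample bounds, and determine exactly how well the probabilities themselves can replace their derivatives. Komiyama et al. (2021) show that Bayes regret of order $1/N$ comes from near ties between the two best treatments, an idea we use in Theorem 2. Higbee (2026) studies second-wave design for continuous policies and concave welfare. Theorem 3 concerns the posterior exponent of Russo (2016), which is the criterion for which exploration sampling is constrained optimal (Ariu et al., 2021). Its proof uses the balance conditions of Glynn and Juneja (2004).

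## 2 Setup

**Outcomes and beliefs.** There are $k\ge2$ treatments. Outcomes under treatment $d$ are independent $\mathcal N(\theta_d,1)$ draws, and the $\theta_d$ have independent normal priors. Binary outcomes are discussed in Section 6. At the start of any wave, the posteriors are independent, with $\theta_d\sim\mathcal N(\mu_d,1/m_d)$. The precision $m_d$ is the prior precision plus the number of past observations.

We call $\omega=(k,\boldsymbol\mu,\boldsymbol m)$ the *state* and $\rho=\max_d m_d/\min_d m_d$ its *imbalance*. The state is *balanced* if $\rho=1$. Write $p_d\in(0,1)$ for the posterior probability that $d$ is best, and $\varphi_d,\Phi_d$ for the posterior density and distribution function of $\theta_d$. Without subscripts, $\varphi$ and $\Phi$ are standard normal.

**Policy regret.** The last wave assigns $n_d\ge0$ units to treatment $d$, with $\sum_d n_d=N$. We allow real $n_d$; rounding up costs at most $k$ units. The treatment with the highest updated posterior mean $\mu'_d$ is then adopted. Expected policy regret, given the state, is
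$$R(\boldsymbol n)=E\left[\max_d\theta_d\right]-E\left[\max_d\mu'_d\right].$$
Let $R^*(N)$ be its minimum over all assignments of $N$ units.

**Assignment rules.** A *rule* is a continuous function $f:(0,1)\to(0,\infty)$. It assigns the shares $q_d=f(p_d)/\sum_j f(p_j)$ and has regret $R_f(N)=R(N\boldsymbol q)$. Its *loss* at $\omega$ is
$$L(f,\omega)=\lim_{N\to\infty}R_f(N)/R^*(N).$$
We show next that the limit exists and that both regrets are of order $1/N$. The loss is therefore also a ratio of equivalent sample sizes.

## 3 The optimal last wave

After a large wave, mistakes occur mainly when two treatments are nearly tied for first place. Define the *tie densities*
$$w_{dj}=\int\varphi_d(y)\varphi_j(y)\prod_{l\ne d,j}\Phi_l(y)\,dy,\qquad w_d=\sum_{j\ne d}w_{dj}=\frac{\partial p_d}{\partial\mu_d}.$$
Set $W=\sum_d\sqrt{w_d}$, and
$$A_d=2m_d\log\frac{e\,k\sqrt\rho}{\min\{p_d,1-p_d\}},\qquad A=\sum_dA_d.$$

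**Proposition 1** *For every state and every assignment,*
$$\sum_d\frac{w_d}{2(n_d+A_d)}\le R(\boldsymbol n)\le\sum_d\frac{w_d}{2n_d+m_d}.\tag{3.1}$$

Apply the Cauchy–Schwarz inequality on the left, and choose the shares $\pi_d=\sqrt{w_d}/W$ on the right. This gives
$$\frac{W^2}{2(N+A)}\le R^*(N)\le\frac{W^2}{2N}.\tag{3.2}$$
The shares $\pi_d$ are those of density Thompson sampling. Thus that design, with $N+A$ units, does at least as well as the exact optimum with $N$ units.

Proposition 1 also gives $L(f,\omega)=\sum_d\pi_d^2/q_d$. With $r_d=f(p_d)/\sqrt{w_d}$, this becomes
$$L(f,\omega)=\Big(\sum_d\pi_dr_d\Big)\Big(\sum_d\frac{\pi_d}{r_d}\Big)=1+\sum_{d<j}\pi_d\pi_j\Big(\frac{r_d}{r_j}+\frac{r_j}{r_d}-2\Big).\tag{3.3}$$

## 4 Isoperimetric sampling

Let $I(p)=\varphi(\Phi^{-1}(p))$ be the Gaussian isoperimetric function. *Isoperimetric sampling* is the rule $f^*=\sqrt I$, so that
$$q_d\propto\exp(-z_d^2/4),\qquad z_d=\Phi^{-1}(p_d).\tag{4.1}$$
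As under exploration sampling, no treatment receives more than half the sample, because $f^*$ is symmetric about $1/2$ and subadditive.

**Motivation.** Consider the set of parameters at which $d$ is best. Its posterior volume is $p_d$, while $w_d$ measures its surface area. A good rule must therefore infer surface area from volume. The isoperimetric inequality gives a lower bound, and for these particular sets a reverse inequality also holds. Lemma 1 in the appendix shows that
$$\sqrt{\tfrac12\min_j m_j}\;I(p_d)\le w_d\le\sqrt{m_d}\;I(p_d).\tag{4.2}$$
In a balanced state the two sides differ by a factor $\sqrt2$. The optimal shares depend only on the square root of $w_d$, and by (3.3), errors in the shares have only a second-order effect on regret.

### 4.1 The behavior of isoperimetric sampling

**Large last wave.** Our main result is that (4.1) is minimax for all levels of imbalance at once. The suprema below range over all $k$.

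**Theorem 1** *Let $\kappa(\rho)=\cosh^2(\frac18\log(2\rho))$.*

1. *For every state with imbalance $\rho$ and every $N>0$,*
$$R_{f^*}\big(\kappa(\rho)(N+A)\big)\le R^*(N)\qquad\text{and}\qquad\frac{R_{f^*}(N)}{R^*(N)}\le\kappa(\rho)\Big(1+\frac AN\Big).$$
2. *A rule $f$ has bounded loss over balanced states if and only if $f/f^*$ is bounded away from $0$ and $\infty$. The loss of exploration sampling is unbounded over balanced states even with $k=3$.*
3. *For every $\rho\ge1$,*
$$\min_f\ \sup_{\omega\text{ with imbalance at most }\rho}L(f,\omega)=\kappa(\rho),$$
*and $f^*$ attains the minimum.*

Part 2 excludes even $\sqrt{p(1-p)}$, since $f^*(p)\sim\sqrt p\,(2\log(1/p))^{1/4}$ as $p\to0$. The overhead $A$ is the size of the earlier sample, including the prior, times a logarithmic factor. Part 1 is thus informative when the last wave is much larger than what preceded it. We do not claim near-optimality for a small last wave.

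The proof is in Appendix A. Part 1 combines Proposition 1, inequality (4.2), and Kantorovich's inequality. For part 3, we construct states in which one group of treatments approaches the lower bound in (4.2), another approaches the upper bound, and no rule can exploit the difference.

**Small pilot.** The states that are bad for exploration sampling can matter on average. Let the $\theta_d$ be independent standard normal, and let the first wave assign $m-1$ units to each treatment. Write $B_f=E[R_f(N)]$ and $B^*=E[R^*(N)]$ for regret averaged over the pilot results. Let $e_k$ be the expected maximum of $k$ independent standard normals.

**Theorem 2** *Fix $k\ge3$, and let $m\to\infty$ and $N/m\to\infty$.*

1. *$NB^*\to e_k$ and $NB_{f^*}\to e_k$.*
2. *Let $D=\min\{m,\log N\}/\sqrt m$. There are constants $c,C>0$, depending only on $k$, such that exploration sampling satisfies*
$$e_k+cD-o(1)\le NB_f\le e_k+CD+o(1).$$
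*In particular, $B_f/B^*\to1$ if and only if $m/(\log N)^2\to\infty$.*

Equal assignment has $NB_f\le ke_k/2$, as the proof also shows. When $m$ is of order $\log N$, exploration sampling is therefore worse than equal assignment by a factor of order $\sqrt{\log N}$. The excess comes from pilots in which two treatments are nearly tied, so that a third receives too few units.

**Many waves.** Now fix $\boldsymbol\theta$ with $\Delta_d=\theta_1-\theta_d>0$ for all $d\ge2$. Each wave has a fixed size $N$, and its units are assigned independently with the current probabilities $\boldsymbol q$. Let $p_{T,1}$ be the posterior probability that treatment 1 is best after $T$ waves. Define
$$\Gamma=\max_{\boldsymbol\lambda:\ \lambda_1=1/2}\ \min_{d\ge2}\frac{\Delta_d^2}{2(1/\lambda_1+1/\lambda_d)},$$
where $\boldsymbol\lambda$ ranges over vectors of shares. This is the constrained optimal exponent of Kasy and Sautmann (2019) for normal outcomes.

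**Theorem 3** *Let $k\ge3$ and $\Gamma_T=-\frac1{NT}\log(1-p_{T,1})$. Under exploration sampling, $\limsup_T\Gamma_T\le\Gamma$ almost surely. Under isoperimetric sampling, $\liminf_T\Gamma_T>\Gamma$ almost surely.*

The reason is that (4.1) asymptotically satisfies $q_1^2=\sum_{d\ge2}q_d^2$ in each wave. This is the Glynn–Juneja condition for the unconstrained optimum. The condition need not survive averaging over waves, so we do not claim the unconstrained exponent. Algorithms built for that purpose attain it (Russo, 2016; Chen and Ryzhov, 2023).

## 5 Two illustrations

**A balanced pilot.** Suppose that two of ten treatments have $p_d=0.46$ and the other eight have $p_d=0.01$. By (4.2), the optimal limiting share of the eight together lies between $0.465$ and $0.553$. Exploration sampling gives them $0.1375$ and has loss above $1.9$. Equal assignment gives them $0.8$ and has loss below $1.71$. Isoperimetric sampling gives them $0.51$ and has loss below $1.008$.

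**The Odisha experiment.** Table 1 applies both rules to the final posterior reported by Kasy and Sautmann (2019, Table 2). Sample sizes there range from 366 to 3,931. Under a common-variance normal approximation, $\kappa(\rho)\approx1.15$.

Table 1: Assignment shares for one further wave.

| Call time | SMS alert | $p_d$ | Exploration | Isoperimetric |
|---|---|---|---|---|
| 10am | none | 0.009 | 0.02 | 0.08 |
| 10am | 1h ahead | 0.754 | 0.45 | 0.29 |
| 10am | 24h ahead | 0.073 | 0.17 | 0.19 |
| 6:30pm | none | 0.011 | 0.03 | 0.09 |
| 6:30pm | 1h ahead | 0.027 | 0.06 | 0.13 |
| 6:30pm | 24h ahead | 0.126 | 0.27 | 0.23 |

## 6 Extensions

**Binary outcomes.** Fix $\bar\theta\in(0,1)$, let $\nu\to\infty$, and put $\tau=\sqrt{\bar\theta(1-\bar\theta)/\nu}$. Consider Beta posteriors with $(\alpha_d+\beta_d)/\nu\to m_d$ and means $\bar\theta+\tau(\mu_d+o(1))$, and assign $\nu(n_d+o(1))$ units to $d$. After centering at $\bar\theta$ and dividing by $\tau$, the success rates and the updated means converge in law to their counterparts in Section 2, by the Beta and binomial central limit theorems. Their second moments are bounded, so regret divided by $\tau$ converges to $R(\boldsymbol n)$. The $p_d$ converge as well. Since this holds along every convergent sequence of assignments, the optimal regret also converges. Part 1 of Theorem 1 therefore holds for binary outcomes up to a factor $1+o(1)$.

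**Costs and unequal variances.** Known costs of adopting a treatment simply shift the $\mu_d$. If outcomes have known variances $\sigma_d^2$, replace $n_d$ by $n_d/\sigma_d^2$ in (3.1). Part 1 of Theorem 1 then holds for $q_d\propto\sigma_df^*(p_d)$, with the same $\kappa(\rho)$ and with $A=\sum_d\sigma_d^2A_d$.

## A Proofs

We use these standard properties of $I$. It is concave, symmetric about $1/2$, and vanishes at $0$. It is therefore subadditive and satisfies $I(p)\ge\sqrt{2/\pi}\min\{p,1-p\}$. Also, $I(\Phi(-z))=\varphi(z)\ge z\Phi(-z)$, and $I(p)\sim p\sqrt{2\log(1/p)}$ as $p\to0$.

Let $Z$ be a standard normal vector and $V(\boldsymbol\mu,\boldsymbol v)=E\max_d(\mu_d+\sqrt{v_d}Z_d)$. Then $\partial V/\partial\mu_d=p_d$ and, by the heat equation, $\partial V/\partial v_d=w_d/2$. Here $p_d$ and $w_d$ are evaluated at the variances $\boldsymbol v$. With $M_d=\max_{j\ne d}\theta_j$, we have
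$$p_d=E[1-\Phi_d(M_d)],\qquad w_d=E[\varphi_d(M_d)].\tag{A.1}$$

### A.1 Bounds on tie densities

Lemma 1 relates tie densities to posterior probabilities. Lemma 2 limits how fast they can fall when variances shrink.

**Lemma 1** *Inequality (4.2) holds in every state.*

**Proof:** Since $\varphi_d=\sqrt{m_d}\,I(1-\Phi_d)$, the upper bound follows from (A.1) and Jensen's inequality.

The Gaussian isoperimetric inequality (Borell, 1975; Sudakov and Tsirelson, 1978) states that if a set has standard Gaussian measure $p$, its Euclidean $r$-neighborhood has measure at least $\Phi(\Phi^{-1}(p)+r)$. We have $p_d=P(H(Z)\le\mu_d)$, where
$$H(Z)=\max_{j\ne d}\big(\mu_j+Z_j/\sqrt{m_j}-Z_d/\sqrt{m_d}\big)$$
is Lipschitz with constant $b=\sqrt{2/\min_jm_j}$. Raising $\mu_d$ by $\delta$ therefore raises $p_d$ to at least $\Phi(\Phi^{-1}(p_d)+\delta/b)$. Letting $\delta\downarrow0$ gives $w_d\ge I(p_d)/b$. □

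**Lemma 2** *Let $r\ge0$, and multiply each precision by a factor in $[1,1+r]$, keeping the means fixed. The new tie density of $d$ is at least $w_d\exp(-(A_d/m_d-2)r)$.*

**Proof:** First, $\Phi(ct)\ge\Phi(t)^{c^2}$ for all $c\ge1$ and all real $t$. This is clear for $t\ge0$. For $t=-s<0$, write $\Phi(-s)=e^{-s^2/2}\chi(s)$, where $\chi(s)=\int_0^\infty e^{-sy}\varphi(y)\,dy\le1$. Hölder's inequality gives $\chi(cs)\ge\chi(s)^c\ge\chi(s)^{c^2}$, as required.

Put $t_l=\sqrt{m_l}(y-\mu_l)$ and
$$J(\gamma)=\sum_{j\ne d}\frac{\sqrt{m_dm_j}}{2\pi}\int\Big[e^{-(t_d^2+t_j^2)/2}\prod_{l\ne d,j}\Phi(t_l)\Big]^\gamma dy,$$
so that $J(1)=w_d$. The change in precisions increases the prefactors and multiplies each $t_l$ by a number in $[1,\sqrt{1+r}]$. The new tie density is thus at least $J(1+r)$. Since $J$ is log-convex,
$$J(1+r)\ge J(1)\big(J(1)/J(1/2)\big)^{2r}.$$
Bounding the bracket by $e^{-t_j^2/2}$ gives $J(1/2)\le k\sqrt{m_d/\pi}$. Lemma 1 gives $J(1)\ge\sqrt{\min_jm_j/\pi}\,\min\{p_d,1-p_d\}$. Hence $2\log(J(1/2)/J(1))\le A_d/m_d-2$. □

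### A.2 Proof of Proposition 1

Let $u_d=m_d/(m_d+n_d)$. The updated means $\mu'_d$ are independent $\mathcal N(\mu_d,(1-u_d)/m_d)$. So $R(\boldsymbol n)$ is the decrease in $V$ when the variances fall from $1/m_d$ to $(1-u_d)/m_d$.

The function $V$ is convex in the standard deviations, with partial derivatives $\sqrt{v_d}\,w_d$. Its tangent plane gives
$$R(\boldsymbol n)\le\sum_d\frac{w_d}{m_d}\big(1-\sqrt{1-u_d}\big)\le\sum_d\frac{w_d}{m_d}\cdot\frac{u_d}{2-u_d}=\sum_d\frac{w_d}{2n_d+m_d}.$$

For the lower bound, integrate along the path $v_l(u)=(1-\min\{u,u_l\})/m_l$:
$$R(\boldsymbol n)=\sum_d\frac1{2m_d}\int_0^{u_d}w_d(\boldsymbol v(u))\,du.$$
Lemma 2 applies at $\boldsymbol v(u)$ with $r=u/(1-u)$, and $du/dr=(1+r)^{-2}\ge e^{-2r}$. The $d$th integral is therefore at least
$$w_d\int_0^{m_d/n_d}e^{-A_dr/m_d}\,dr\ge\frac{w_dm_d}{n_d+A_d},$$
by $1-e^{-x}\ge x/(1+x)$. If $n_d=0$, the upper limit is infinite and the bound is immediate. □

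### A.3 Proof of Theorem 1

**Step 1: the upper bound.** Suppose that all $r_d$ lie in $[a,b]$. Then $r_d+ab/r_d\le a+b$. Averaging with weights $\pi_d$ and applying the arithmetic–geometric mean inequality gives Kantorovich's bound, $L\le(a+b)^2/(4ab)$.

For $f^*$, Lemma 1 allows $b/a=(2\rho)^{1/4}$, so $L\le\kappa(\rho)$. By (3.1), $R_{f^*}(N)\le\kappa(\rho)W^2/(2N)$ for every $N$. Together with (3.2), this proves part 1. The same bound on $L$ proves sufficiency in part 2.

**Step 2: bounded loss forces $g=f/f^*$ to be bounded away from $0$ and $\infty$.** Every positive probability vector $\boldsymbol p$ arises from a state with all $m_d=1$ (compare Hotz and Miller, 1993). Indeed, $V-\boldsymbol p\cdot\boldsymbol\mu$ is invariant to common shifts of $\boldsymbol\mu$ and is at least $\max_d\mu_d-\boldsymbol p\cdot\boldsymbol\mu$. It thus has a minimizer, at which $\nabla_{\boldsymbol\mu}V=\boldsymbol p$.

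Suppose $L\le K$ on balanced states. Fix $p\in(0,1)$ and let $\ell=\lceil f^*(p)/f^*(\epsilon)\rceil$, so that $\ell\epsilon\to0$ as $\epsilon\to0$. Consider the probabilities
$$(p,\ 1-p-\ell\epsilon,\ \epsilon,\dots,\epsilon).$$
The numbers $f^*(p)$, $f^*(1-p-\ell\epsilon)$ and $\ell f^*(\epsilon)$ have the same limit. By Lemma 1, for small $\epsilon$, the first treatment and the group of the last $\ell$ each have $\pi$-weight at least $1/4$.

By (3.3), their values of $r$ differ by a factor of at most $16K$. Hence $g(p)$ and $g(\epsilon)$ differ by a factor of at most $K'=2^{1/4}\cdot16K$. Applying this to $p$ and to $1/2$, with a common small $\epsilon$, shows that $g(p)$ is within a factor $K'^2$ of $g(1/2)$.

For exploration sampling with $k=3$, take $\boldsymbol p=(\frac{1-\epsilon}2,\frac{1-\epsilon}2,\epsilon)$. Then $L\ge w_3/(q_3W^2)\ge cI(\epsilon)/\epsilon\to\infty$ for some $c>0$. This completes part 2.

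**Step 3: treatments that approach the lower bound in (4.2).** For part 3, Step 2 lets us assume that $g$ is bounded away from $0$ and $\infty$. Choose $\epsilon_i\downarrow0$ with $g(\epsilon_i)\to g_0\in(0,\infty)$.

Take a leader, labeled 0, with posterior $\mathcal N(0,1)$, and $\ell>2\rho$ "near" treatments with posterior $\mathcal N(-a,1)$. For near treatments $d\ne j$,
$$P(\theta_d>\theta_0,\ \theta_j>\theta_0)\le\Phi\big(-a\sqrt{2/3}\big),\qquad w_{dj}\le\int\varphi_d\varphi_j\Phi_0\le\Phi\big(-a\sqrt{2/3}\big).$$
Both are $o(\Phi(-a/\sqrt2))$ as $a\to\infty$. Moreover, $w_{d0}\le\int\varphi_d\varphi_0=\varphi(a/\sqrt2)/\sqrt2$. It follows that $p_{\rm near}\sim\Phi(-a/\sqrt2)$ and, using Lemma 1 for the lower bound,
$$w_{\rm near}/I(p_{\rm near})\to1/\sqrt2.\tag{A.2}$$
By continuity, we can let $a\to\infty$ through values at which $p_{\rm near}\in\{\epsilon_i\}$.

**Step 4: treatments that approach the upper bound in (4.2).** Fix $\ell$ and $a$, with $w_{\rm near}$ as in Step 3. Add
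$$\ell'=\left\lceil\frac{\ell\sqrt{w_{\rm near}}}{\rho^{1/4}f^*(\epsilon_i)}\right\rceil$$
"far" treatments with posterior $\mathcal N(-b,1/\rho)$. As $i\to\infty$, $\ell'\epsilon_i\to0$. For large $i$ we can thus choose $b$ so that $p_{\rm far}=\epsilon_i$.

Let $M'$ be the largest far parameter and $M$ the largest of the others. They are independent, $M$ has a fixed law with full support, and $P(M'>M)\to0$. Hence $M'\to-\infty$ in probability, and $b\to\infty$. By (A.1) and bounded convergence, $p_{\rm near}$ and $w_{\rm near}$ tend to their values in Step 3.

Put $\delta=\sqrt{2\rho/\ell}<1$. Then
$$P(M<-\delta b)\le\Phi(a-\delta b)^\ell=e^{-(1+o(1))\rho b^2},$$
$$p_{\rm far}\ge\Phi(-\sqrt\rho\,b)\,P(M<0)\,P(M'<0)=e^{-(1+o(1))\rho b^2/2}.$$
For a far treatment, $\varphi_d(y)\ge\rho(y+b)(1-\Phi_d(y))$. So (A.1) gives
$$w_{\rm far}\ge\rho(1-\delta)b\,\big(p_{\rm far}-P(M<-\delta b)\big)=(1-\delta-o(1))\,\rho\,b\,p_{\rm far}.$$
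The lower bound on $p_{\rm far}$ also gives $I(p_{\rm far})\le(1+o(1))\sqrt\rho\,b\,p_{\rm far}$. With Lemma 1,
$$(1-\delta-o(1))\sqrt\rho\le w_{\rm far}/I(p_{\rm far})\le\sqrt\rho.\tag{A.3}$$

**Step 5: the minimax lower bound.** Let $i\to\infty$, then $a\to\infty$, and then $\ell\to\infty$. Since $w_0\le\ell w_{\rm near}+\ell'w_{\rm far}$, we have $\pi_0\le\ell^{-1/2}+\ell'^{-1/2}\to0$. By (A.3) and the choice of $\ell'$, the $\pi$-weight of each group tends to $1/2$.

By (A.2), (A.3) and continuity of $f$, we have $r_{\rm near}\to2^{1/4}g_0$ and $r_{\rm far}\to\rho^{-1/4}g_0$. All terms in the last sum of (3.3) are nonnegative. Keeping only the near–far pairs yields
$$\sup_\omega L(f,\omega)\ge1+\tfrac14\big((2\rho)^{1/4}+(2\rho)^{-1/4}-2\big)=\kappa(\rho).\qquad□$$

### A.4 Proof of Theorem 2

Constants $c,C>0$ depend only on $k$ and may change from line to line. The $\mu_d$ are independent $\mathcal N(0,1-1/m)$. Relabel so that $\mu_1\ge\dots\ge\mu_k$, and put $y_d=\sqrt m(\mu_1-\mu_d)$.

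For $m\ge2$, the density of $y_2$ is at most $C/\sqrt m$, and that of $(y_2,y_d)$, $d\ge3$, is at most $C/m$. This follows by summing normal densities over the possible labelings. The density of $(y_2,y_3)$ is at least $c/m$ on $\{0<y_2<y_3\le\sqrt m\}$. In particular,
$$\eta=\sqrt m\,(1+y_3)e^{-y_3^2/8}\qquad\text{satisfies}\qquad E\eta\le C/\sqrt m.$$

For $d\ge2$ we have $2^{1-k}\Phi(-y_d)\le p_d\le\Phi(-y_d/\sqrt2)$. Also $p_1\ge2^{-k}$ and $1-p_1\ge p_2$. Write $I_d=I(p_d)$ and $s_d=p_d(1-p_d)$. Lemma 1 and the properties of $I$ give, for $d\ge2$,
$$\frac{w_d}{\sqrt m}\le I_d\le e^{-y_d^2/4},\qquad c\sqrt m\,y_d\le\frac{w_d}{s_d}\le C\sqrt m\,(1+y_d).\tag{A.4}$$
Likewise $w_1/s_1\le C\sqrt m(1+y_2)$.

**Step 1: the lower bound for every assignment.** In the original labels, $w_{dj}$ is the integral of the posterior density over a fixed set of ties. The posterior density averages to the prior density, so $E\sum_dw_d$ equals the value of $\sum_dw_d$ at the prior. Differentiating $V(\boldsymbol0,v\boldsymbol1)=\sqrt v\,e_k$ at $v=1$ shows that this value is $e_k$. With (3.1), this gives the bound $ke_k/2$ for equal assignment.

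By (A.4), $\sum_dw_d=2w_{12}+O(\eta)$, so $2Ew_{12}\to e_k$. For any assignment, the terms $d=1,2$ on the left of (3.1) sum to at least $2w_{12}/(N+A_1+A_2)$. For fixed $K$, on $\{y_2\le K\}$ we have $A_1+A_2=O(m)=o(N)$. Also $E[w_{12};\,y_2>K]\le C\int_K^\infty e^{-y^2/4}dy$. Letting $K\to\infty$ shows that these two terms have expectation at least $(e_k-o(1))/N$.

**Step 2: isoperimetric sampling.** By (3.1),
$$2NR_{f^*}(N)\le\sum_{d,j}w_d\sqrt{I_j/I_d}.$$
Each term with $d\ge3$ or $j\ge3$ is at most $\sqrt{mI_dI_j}\le\eta$. Symmetry and subadditivity give $|\sqrt{I_1}-\sqrt{I_2}|\le\sum_{d\ge3}\sqrt{I_d}$, so the other four terms sum to at most $2(w_1+w_2)+C\eta$. Hence $NB_{f^*}\le e_k+C/\sqrt m$. With Step 1, this proves part 1.

**Step 3: the upper bound for exploration sampling.** Now $q_d=s_d/S$, where $S=\sum_js_j$. For $d=1,2$, we have $S\le2s_d+2\sum_{j\ge3}p_j$, and hence $w_d/q_d\le2w_d+C\eta$. These two treatments contribute at most $e_k+o(1)$ to the upper bound on $NB_f$ from (3.1).

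For $d\ge3$, use $S\le2(1-p_1)\le Ce^{-y_2^2/4}$ and (A.4) to get
$$\frac{Nw_d}{2Nq_d+m}\le C\min\Big\{\sqrt m\,(1+y_d)e^{-y_2^2/4},\ \frac N{\sqrt m}e^{-y_d^2/4}\Big\}.$$
The first entry has expectation at most $C\sqrt m$. To see this, note that for each pair $i\ne j$ of original labels,
$$E\Big[\big(1+2\sqrt m\max_l|\mu_l|\big)e^{-m(\mu_i-\mu_j)^2/4}\Big]\le C.$$
Alternatively, use the first entry when $y_d\le Y=2\sqrt{\log(N/m)}$, and the second otherwise. Since $y_2\le y_d$, the expectation is at most
$$\frac{C(1+Y^2)}{\sqrt m}+\frac{CN}{m^{3/2}}\int_Y^\infty ye^{-y^2/4}dy\le\frac{C(1+\log(N/m))}{\sqrt m}.$$
The smaller of the two bounds is at most $CD+o(1)$.

**Step 4: the lower bound for exploration sampling.** Put $U^2=\min\{m,\log(N/m)\}$, and consider the event $\{y_2\le1\le y_3\le U\}$. On it, $S\ge s_2\ge c$, so $q_3\le Cp_3$. Moreover,
$$A_3\le Cmy_3^2\le Cme^{y_3^2}p_3\le CNp_3.$$
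Thus $N$ times the term $d=3$ on the left of (3.1) is at least $cw_3/p_3\ge c\sqrt m\,y_3$. Its expectation over the event is at least $c(U^2-1)/\sqrt m=cD-o(1)$. Adding the two terms from Step 1 proves part 2. □

### A.5 Proof of Theorem 3

Probabilities of sample paths are now conditional on $\boldsymbol\theta$. We omit the wave index $t$ where possible. Let $h(a,b)=ab/(a+b)$, with $h(0,0)=0$. For $d\ge2$, redefine
$$y_d=(\mu_1-\mu_d)\sqrt{h(m_1,m_d)},$$
and let $d_t$ attain $y_*=\min_{d\ge2}y_d$.

**Step 1: preliminary limits.** Under either rule, every treatment is assigned infinitely often. Otherwise some posteriors would eventually stay fixed, while the rest would converge to point masses. A treatment with a fixed posterior would have $p_d$ converging in $(0,1)$, and so $q_d$ bounded away from zero. This contradicts the conditional Borel–Cantelli lemma.

Thus $\boldsymbol\mu\to\boldsymbol\theta$ and $p_1\to1$. Since $\Phi(-y_*)\le1-p_1\le k\Phi(-y_*)$,
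$$-2\log(1-p_1)=y_*^2+o(t),\qquad y_d^2=\Delta_d^2h(m_1,m_d)+o(t).\tag{A.5}$$
The martingale strong law gives $m_{t,d}=N\sum_{t'\le t}q_{t',d}+o(t)$. Under exploration sampling, $p_1\to1$ implies $q_1\to1/2$, so (A.5) proves the first claim.

From now on consider isoperimetric sampling. By subadditivity and concavity, $\sum_{d\ge2}I(p_d)$ lies between $I(1-p_1)$ and $(k-1)I(\frac{1-p_1}{k-1})$, and the ratio of these bounds tends to 1. Also $p_d\le\Phi(-y_d)$. For large $t$, therefore,
$$q_1\le\tfrac12,\qquad q_1=\Big(\sum_{d\ge2}q_d^2\Big)^{1/2}+o(1),\qquad q_d\le\frac{f^*(p_d)}{f^*(1-p_1)}\le e^{-(y_d^2-y_*^2)/4}.\tag{A.6}$$

**Step 2: the exponent is at least $\Gamma$.** Fix a sample path and a subsequence attaining $\liminf\Gamma_T$. By the Arzelà–Ascoli theorem, along a further subsequence $m_{\lfloor sT\rfloor,d}/(NT)\to x_d(s)$ uniformly on $[0,1]$. The $x_d$ are nondecreasing and Lipschitz, and sum to $s$.

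Put $c(s)=\min_{d\ge2}\Delta_d^2h(x_1(s),x_d(s))$, and call $d$ *active* at $s$ if it attains the minimum. The function $c$ is nondecreasing and Lipschitz. By (A.5), $\liminf\Gamma_T=c(1)/2$. By (A.6) and the triangle inequality,
$$x_1'\le\tfrac12,\qquad x_1^2\ge\sum_{d\ge2}x_d^2,\qquad x_d'=0\ \text{ if }d\ge2\text{ is not active}.$$
In particular $x_1(s)>0$ for $s>0$. Also $c(s)>0$. Otherwise $c=0$ on $[0,s]$, and each $x_d$, $d\ge2$, would have derivative zero wherever it is positive. All these $x_d$ would then vanish on $[0,s]$, contradicting $x_1'\le1/2$.

Define $\psi_d(z)=1/(\Delta_d^2-1/z)$ for $z>\Delta_d^{-2}$. This function is decreasing and strictly convex, with $\psi_d'=-\psi_d^2/z^2$. Let $\xi$ be the unique solution of $\xi=\sum_{d\ge2}\psi_d(\xi)$. The shares $\lambda_1=1/2$ and $\lambda_d=\psi_d(\xi)/(2\xi)$ satisfy $\Delta_d^2h(\lambda_1,\lambda_d)=1/(2\xi)$ for every $d\ge2$. They are therefore optimal, and $\Gamma=1/(4\xi)$.

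Fix $s\in(0,1)$ at which all derivatives exist, and put $z=x_1/c$. For active $d$, we have $x_d=c\,\psi_d(z)$. The nonnegative function $\Delta_d^2h(x_1,x_d)-c$ vanishes at $s$, and so does its derivative. Solving for $x_d'$ and using convexity gives
$$x_d'=c'\psi_d(z)+\psi_d'(z)(x_1'-zc')\le c'\psi_d(\xi)-\frac{x_d^2}{x_1^2}(x_1'-\xi c').$$
Sum over active $d$, and write $Q=\sum_{d\text{ active}}x_d^2/x_1^2\le1$. We obtain $1-x_1'\le\xi c'-Q(x_1'-\xi c')$, so that
$$(1+Q)\,\xi c'\ge1-(1-Q)x_1'\ge(1+Q)/2.$$
Thus $c'\ge1/(2\xi)$ almost everywhere, and $c(1)/2\ge\Gamma$.

If equality holds, then $c(s)=s/(2\xi)$ and the inequalities above are equalities almost everywhere. All $d\ge2$ are then active, and $z=\xi$ by strict convexity. Hence $\boldsymbol x(s)=s\boldsymbol\lambda$.

**Step 3: equality would force almost every wave onto two treatments.** Suppose $\boldsymbol x(s)=s\boldsymbol\lambda$. Limits below are along the subsequence, and uniform over $T/2\le t\le T$.

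Under the posterior, the precision-weighted average of the parameters of treatments 1 and $d$ is independent of their difference. It concentrates at $\bar\theta_d=(\lambda_1\theta_1+\lambda_d\theta_d)/(\lambda_1+\lambda_d)$. For $j\ge2$,
$$\lambda_1(\theta_1-\bar\theta_d)^2<\Delta_d^2h(\lambda_1,\lambda_d)=\Delta_j^2h(\lambda_1,\lambda_j)<\lambda_1\Delta_j^2,$$
so $\bar\theta_d>\theta_j$. Treatment $d$ is best whenever it beats treatment 1 and their weighted average beats the rest. Therefore $p_d/\Phi(-y_d)\to1$, and
$$q_j/q_d=(1+o(1))\,e^{-(y_j^2-y_d^2)/4}\qquad(d,j\ge2).\tag{A.7}$$

The share $q_1$ is at most $1/2$ and has average tending to $1/2$. Outside a set of $o(T)$ waves, it thus tends to $1/2$. On these waves, (A.6) shows that the $\ell_1$ and $\ell_2$ norms of $(q_2,\dots,q_k)$ both tend to $1/2$, so all but the largest coordinate tend to zero. By (A.7), outside $o(T)$ waves,
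$$q_1\to\tfrac12,\qquad q_{d_t}\to\tfrac12,\qquad\min_{j\ne1,d_t}(y_j^2-y_*^2)\to\infty.\tag{A.8}$$

**Step 4: equality is impossible.** Let $n_{t,d}$ be the number of units assigned to $d$ in wave $t$, and $\varepsilon_{t,d}$ the sum of their centered outcomes. The mean $\mu_d$ changes by $(n_{t,d}(\theta_d-\mu_d)+\varepsilon_{t,d})/(m_d+n_{t,d})$. By a Taylor expansion, $y_d^2$ changes by
$$\Delta_d^2\,\frac{\lambda_d^2n_{t,1}+\lambda_1^2n_{t,d}}{(\lambda_1+\lambda_d)^2}+2\Delta_d\,\frac{\lambda_d\varepsilon_{t,1}-\lambda_1\varepsilon_{t,d}}{\lambda_1+\lambda_d}+o(1)\big(1+|\boldsymbol\varepsilon_t|^2\big).$$

Almost surely, $\sum_{t\le T}|\boldsymbol\varepsilon_t|^2=O(T)$. By the Cauchy–Schwarz inequality, the changes in any $o(T)$ waves sum in absolute value to $o(T)$. The absolute changes in all waves sum to $O(T)$, so by (A.8) the minimizer $d_t$ switches in only $o(T)$ waves.

Apply the martingale strong law to the sums of $\mathbf 1(d_t=d)\,\varepsilon_{t,j}$ and of $\mathbf 1(d_t=d)(n_{t,j}-Nq_{t,j})$. With (A.8), the increase in $y_*^2$ between waves $T/2$ and $T$ is
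$$N\sum_{T/2\le t\le T}\Delta_{d_t}^2\,\frac{\lambda_1^2+\lambda_{d_t}^2}{2(\lambda_1+\lambda_{d_t})^2}+o(T)\ \ge\ \frac{NT}2\cdot\frac{\min_d\Delta_d^2}4-o(T).$$
On the other hand, let $d$ have the smallest gap. By (A.5) and $\boldsymbol x(s)=s\boldsymbol\lambda$, the same increase is $\frac{NT}2\Delta_d^2\,h(\frac12,\lambda_d)+o(T)$. Since $k\ge3$, we have $\lambda_d<1/2$ and $h(\frac12,\lambda_d)<1/4$. This contradiction proves $\liminf\Gamma_T>\Gamma$. □
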